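# High dimensional discrete Fréchet classes: the typical distribution and applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine what most distributions with given margins look like in high dimension. The joint distributions of $d$ variables with given finitely supported margins form a convex polytope. We prove that a uniformly chosen point of this polytope can be coupled with one explicit distribution so that, on average, at most $45$ coordinates differ. The bound is the same for all dimensions, numbers of states and margins. For Bernoulli margins with means $p_i\le 1/2$, the explicit distribution is the law of $X_i=\xi_i\mathbf 1\{U\le 2p_i\}$, where the fair coins $\xi_i$ and the uniform variable $U$ are independent. We give two applications. The first is a simulation method that needs no extremal points and is accurate in total variation once logarithmically many variables are omitted. The second is the typical aggregate risk of a Bernoulli portfolio. For a fixed common mean $p<1/2$, the mean correlation concentrates at $(1-2p)/(2-2p)$, so independence is atypical.

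## 1 Introduction

This paper describes the typical element of a Fréchet class in high dimension. Let $\mu_1,\dots,\mu_d$ be probability mass functions (pmfs) with finite supports. The joint pmfs with these margins form a convex polytope $\mathcal F(\mu)$, and we ask what a uniformly chosen point of it looks like. The leading example is the class $\mathcal F_d(p)$ of $d$ Bernoulli variables with mean $p$, which contains all the models for the defaults of $d$ obligors with the same rating.

Fontana and Semeraro (2018, 2022) study this class through its extremal points and find its lower bound in the convex order of sums. Bounds tell us how far apart two models can be, but not how the models are distributed between the extremes. For exchangeable pmfs this can be studied by sampling from the polytope (Fontana and Semeraro, 2021). Doing so for the whole class is one of their motivations for generating extremal points algebraically. However, they report that $\mathcal F_6(2/5)$ already has $1{,}251{,}069$ of them. Later work constructs extremal points for unequal means (arXiv:2612.11479) and describes the pmfs with minimal sums (Cossette et al., 2025). Markov chain samplers avoid extremal points (Montiel and Bickel, 2013), but they handle all $2^d$ probabilities.

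Our main result is that nearly all the volume of $\mathcal F(\mu)$ lies close to a single pmf, known in closed form. Write each margin as a mixture of uniform distributions on nested sets of states. Choose the $d$ sets comonotonically, and then choose the $d$ states independently and uniformly in them. We call the resulting law $\pi$ the *layered pmf*. Let $W(f,f')$ be the least expected number of differing coordinates in a coupling of $f$ and $f'$. Theorem 3.1 states that, if $F$ is uniform on $\mathcal F(\mu)$, then
$$E\,W(F,\pi)\le 45 .$$
No regularity of the margins is assumed. Two pmfs of the class can be at a distance of order $d$, and in general no fixed pmf approximates $F$ with an error tending to zero.

The first application is simulation. Theorem 4.1 shows that, after $k\ge13$ suitable variables are omitted, $F$ is close in total variation to a one-factor model. For Bernoulli margins the expected error is at most $4\sqrt{(d+1)k}\,2^{-k/2}$. The second application is aggregate risk. We find the typical stop-loss premiums of Bernoulli portfolios and we identify the Bernoulli margins for which independence is typical. For fixed $p<1/2$, we also show that the pmfs with nonpositive mean correlation fill a fraction $\exp(-(1+o(1))2^d\log d)$ of $\mathcal F_d(p)$.

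The closest earlier work concerns random contingency tables. Barvinok (2010) proved that a large two-way table with regular margins is close to the solution of an entropy maximization problem. See also Chatterjee et al. (2010), Lyu and Mukherjee (2024), and the phase transition of Dittmer et al. (2020). Barvinok and Hartigan (2010) represent the uniform law on a polytope by conditioned exponential variables, whose means are the coordinates of its analytic centre. They apply this to multi-way tables whose analytic centre has entries of comparable size. For a simplex cut by one hyperplane, Fine (2009) found that a positive fraction of the mass can condense on one point. Our theorem does not contain the two-way results, since it is informative only for large $d$. To our knowledge it is the first explicit description of the typical joint distribution for arbitrary discrete margins.

Three ingredients are borrowed. The mixture representation of a margin is the discrete form of Khinchine's theorem, which Bryson and Johnson (1982) used to construct multivariate laws. Part 3 of Proposition 3.1 is a dual form of the subspace concentration inequality of Henk and Linke (2014), and we include a proof. Bounding a transport distance by a negative Sobolev norm is standard in matching problems (see Ambrosio et al., 2019).

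Section 2 fixes the notation and defines the layered pmf. Section 3 proves the main theorem. Sections 4 and 5 contain the two applications, and Section 6 closes with some open questions.

## 2 Preliminaries and motivation

### 2.1 Notation

Let $d\ge2$ and $\mathcal X=\prod_{i=1}^d\{1,\dots,n_i\}$, with $n_i\ge2$. We discard states of probability zero and label the others so that
$$\mu_i(1)\ge\mu_i(2)\ge\dots\ge\mu_i(n_i)>0,\qquad \mu_i(n_i+1):=0 .$$
For Bernoulli margins we rename the states $1,2$ as $0,1$, so that the means satisfy $0<p_i\le1/2$.

For a function $f$ on $\mathcal X$ and $B\subseteq\mathcal X$, we write $f(B)=\sum_{x\in B}f(x)$. The uniform pmf on $B$ is $u_B$. The margin of $f$ on a set $I$ of variables is $f_I$. A function on $\mathcal X$ is *additive* if it is a sum of functions of one coordinate.

If $h(\mathcal X)=0$, let
$$\|h\|_W=\sup_\phi\sum_x\phi(x)h(x),$$
where $\phi$ ranges over the functions that change by at most $1$ when one coordinate changes. By Kantorovich duality, for two pmfs,
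$$W(f,f'):=\|f-f'\|_W=\min E\,\#\{i:X_i\ne X_i'\},$$
the minimum being over all couplings of $X\sim f$ and $X'\sim f'$. The total variation distance is $d_{TV}(f,f')=\frac12\sum_x|f(x)-f'(x)|$. We have $d_{TV}\le W\le d$. For two product pmfs, $W$ is at most the sum of the total variation distances between their factors.

### 2.2 The convex polytope and the layered pmf

Let $A$ be the linear map that sends $f\in\mathbb R^{\mathcal X}$ to its $d$ univariate margins, and let $\mu=(\mu_1,\dots,\mu_d)$. Then
$$\mathcal F(\mu)=\{f\ge0: Af=\mu\}.$$
Put
$$N=\prod_i n_i,\qquad r=\operatorname{rank}A=1+\sum_i(n_i-1),\qquad m=N-r .$$
The product of the margins is strictly positive, so $\mathcal F(\mu)$ has dimension $m$. Throughout, $F$ is a random pmf distributed according to normalized $m$-dimensional volume on $\mathcal F(\mu)$. We denote by $A_B$ the restriction of $A$ to functions supported on $B$.

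**Definition 2.1.** Let $U$ be uniform on $(0,1)$, and let $K_1,\dots,K_d$ be nondecreasing functions of $U$ with
$$P(K_i=a)=a\,(\mu_i(a)-\mu_i(a+1)),\qquad a=1,\dots,n_i .$$
Given $U$, let $X_1,\dots,X_d$ be independent, with $X_i$ uniform on $\{1,\dots,K_i\}$. The pmf $\pi$ of $(X_1,\dots,X_d)$ is the *layered pmf*.

Telescoping gives $\pi\in\mathcal F(\mu)$ and
$$P(K_i\ge a)=a\mu_i(a)+\sum_{c>a}\mu_i(c).\tag{2.1}$$
The pmf $\pi$ does not depend on the order given to states of equal probability.

**Example 1.** For Bernoulli margins, $\pi$ is the law of
$$X_i=\xi_i\,\mathbf 1\{U\le 2p_i\},\qquad i=1,\dots,d,$$
where the $\xi_i$ are fair coins, independent of each other and of $U$. In $\mathcal F_d(2/5)$, with probability $1/5$ nobody defaults, and otherwise each obligor defaults independently with probability $1/2$. For $d=3$ this gives $\pi=\frac1{10}(3,1,1,1,1,1,1,1)$.

**Example 2.** The class $\mathcal F_d(p)$ is large for the distance $W$. Let $S=\sum_iX_i$. Under the upper Fréchet bound, $E|S-pd|=2p(1-p)d$. Under a pmf whose sum is minimal in the convex order, $S$ takes at most two consecutive values and $E|S-pd|\le1/2$. These two pmfs are at distance at least $2p(1-p)d-1/2$.

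## 3 Main results

We first compare the probabilities $F(x)$ with independent exponential variables whose rates are an additive function of $x$. We then cut $\mathcal X$ into boxes on which the rates vary little, and show that $F$ is nearly uniform on each box. Finally, we use the margins to identify the resulting mixture.

**Proposition 3.1.** *There is a function*
$$\ell(x)=\theta_0+\sum_{i=1}^d\theta_i(x_i),\qquad \theta_0\ge0,\quad 0=\theta_i(1)\le\dots\le\theta_i(n_i),$$
*such that $Y_x=\ell(x)F(x)$ and $\delta_x=1-E\,Y_x$ have the following properties.*

1. *We have $\sum_x\ell(x)f(x)=m$ for all $f\in\mathcal F(\mu)$. Moreover, for all $y\in\mathbb R_+^{\mathcal X}$,*
$$P(Y_x\ge y_x\text{ for all }x)\le\Big(1-\frac1m\sum_xy_x\Big)_+^m .$$
2. *We have $0\le\delta_x\le1$ and $E[(Y_x-1)(Y_{x'}-1)]\le\mathbf 1\{x=x'\}+\delta_x+\delta_{x'}$.*
3. *For every $B\subseteq\mathcal X$, $\ \sum_{x\in B}\delta_x\le\operatorname{rank}A_B$.*
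4. *If $n_i=n_j=2$ and $\mu_i(2)\ge\mu_j(2)$, then $\theta_i(2)\le\theta_j(2)$.*

*Proof.* For $\nu$ in the cone $\mathcal C=A(\mathbb R_+^{\mathcal X})$, let $V(\nu)$ be the $m$-dimensional volume of $\{f\ge0:Af=\nu\}$. The function $V^{1/m}$ is homogeneous of degree one, and it is concave by the Brunn–Minkowski inequality. Since $\mu$ is in the relative interior of $\mathcal C$, this function has a supporting affine function at $\mu$, which is linear by homogeneity. Rescaling it, we obtain a linear function $\Lambda$ with
$$\Lambda(\mu)=m,\qquad \Big(\frac{V(\nu)}{V(\mu)}\Big)^{1/m}\le\frac{\Lambda(\nu)}m\quad\text{for all }\nu\in\mathcal C.\tag{3.1}$$

The volume $V$ is invariant under permutations of the states of a variable, and under exchanges of variables with the same number of states. Averaging $\Lambda$ over the finite group of such symmetries that fix $\mu$ preserves (3.1). We therefore take $\Lambda$ invariant under this group.

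Define $\ell$ by $\Lambda(Af)=\sum_x\ell(x)f(x)$. It is additive, and it is nonnegative by (3.1). Normalize $\theta_i(1)=0$, so that $\theta_0=\ell(1,\dots,1)\ge0$. Applying (3.1) to the margins obtained from $\mu$ by exchanging two states $a,a'$ of variable $i$ gives
$$(\theta_i(a)-\theta_i(a'))(\mu_i(a)-\mu_i(a'))\le0 .$$
If $\mu_i(a)=\mu_i(a')$, invariance gives $\theta_i(a)=\theta_i(a')$. Thus $\theta_i$ is nondecreasing. Exchanging two binary variables proves part 4 in the same way.

*Part 1.* The identity is $\Lambda(\mu)=m$. For the inequality we may assume that $y_x=0$ whenever $\ell(x)=0$, since otherwise the event is empty. Put $f_0=y/\ell$, with $0/0=0$. The set $\{f\in\mathcal F(\mu):f\ge f_0\}$ is a translate of $\{f\ge0:Af=\mu-Af_0\}$. If it is not empty, apply (3.1) with $\nu=\mu-Af_0$.

*Part 2.* The bound in part 1 is at most $\exp(-\sum_xy_x)$. Integrating tails gives $EY_x\le1$, $EY_x^2\le2$, and $EY_xY_{x'}\le1$ for $x\ne x'$. Now use
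$$E[(Y_x-1)(Y_{x'}-1)]=EY_xY_{x'}-1+\delta_x+\delta_{x'} .$$

*Part 3.* Let $s=|B|-\operatorname{rank}A_B$. We must show that $\sum_{x\in B}EY_x\ge s$, and we may assume $s\ge1$. Let $v(\nu)^s$ be the $s$-dimensional volume of $\{f\in\mathbb R_+^B:A_Bf=\nu\}$. As above, $v$ is concave and homogeneous on $A_B(\mathbb R_+^B)$, hence superadditive there.

Let $H=\{z\in\mathbb R^{B^c}:\mu-A_{B^c}z\in\operatorname{im}A_B\}$. By Fubini's theorem there is a constant $\gamma>0$ such that, for all $\nu\in A_B(\mathbb R_+^B)$,
$$V(\mu+\nu)=\gamma\int_{H\cap\{z\ge0\}}v(\mu+\nu-A_{B^c}z)^s\,dz .$$
For $\nu=0$ the integrand is proportional to the density of the restriction of $F$ to $B^c$. Put $M=A(F\mathbf 1_B)$. Then $v(M)>0$ almost surely, and
$$\frac{V(\mu+\nu)}{V(\mu)}\ge E\Big[\frac{v(M+\nu)^s}{v(M)^s}\Big]\ge E\Big[\Big(1+\frac{v(\nu)}{v(M)}\Big)^s\Big].$$
Take $\nu=\varepsilon EM$. Concavity gives $v(\nu)\ge\varepsilon E\,v(M)$. Since $t\mapsto(1+c/t)^s$ is convex for $c\ge0$, the right side is at least $(1+\varepsilon)^s$. By (3.1), the left side is at most $(1+\varepsilon\Lambda(EM)/m)^m$. Letting $\varepsilon\downarrow0$ gives $s\le\Lambda(EM)=\sum_{x\in B}EY_x$. ∎

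We fix this function $\ell$ from now on.

**Definition 3.1.** Let $T\subseteq\mathcal X$ be obtained by letting $x_i$ range over $\{1,\dots,\kappa_i\}$, with $\kappa_i\ge2$, for $i$ in a set $I$ of $D$ *free* variables, and by fixing the other coordinates. Let $\tau=\min_T\ell$. We call $T$ a *thick box* if $D\ge12$ and $\theta_i(\kappa_i)\le\tau$ for all $i\in I$.

On a thick box $\ell(x)=\tau+\sum_{i\in I}\theta_i(x_i)$, and each term of the sum lies in $[0,\tau]$. We write $\langle\cdot\rangle$ for the average over $T$. For $i\in I$, we write $x^i$ for the point $x$ with its $i$-th coordinate replaced by $1$.

**Proposition 3.2.** *On a thick box $T$ we have $\ell>0$, and $g=1/\ell$ satisfies*
$$\langle\delta\rangle\le(D+1)2^{-D},\qquad \max_Tg\le(D+1)\langle g\rangle,\qquad g(T)\le1.05\,E F(T),\tag{3.2}$$
$$\langle g^2\rangle\le6\langle g\rangle^2,\tag{3.3}$$
$$\sum_{i\in I}\sum_{x\in T}\big(g(x^i)-g(x)\big)\le2g(T).\tag{3.4}$$

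*Proof.* The rank of $A_T$ is the dimension of the space of additive functions on $T$. By Proposition 3.1(3),
$$\langle\delta\rangle\le\frac{1+\sum_{i\in I}(\kappa_i-1)}{\prod_{i\in I}\kappa_i}\le(D+1)2^{-D},$$
because the fraction is nonincreasing in each $\kappa_i$. If $\tau$ were zero, we would have $\ell=0$ and $\delta=1$ on $T$, contradicting this bound. Hence $0<\tau\le\ell\le(D+1)\tau$, which gives the second inequality in (3.2). The third follows from $EF(x)=(1-\delta_x)g(x)$ and
$$\langle\delta g\rangle\le(D+1)^22^{-D}\langle g\rangle\le\tfrac{169}{4096}\langle g\rangle .$$

For $0\le\theta\le\tau$ and $t\ge0$, convexity gives $e^{-t\theta}\le1-\frac\theta\tau(1-e^{-t\tau})$. The coordinates are independent under $u_T$. Therefore, with $\sigma=\langle\ell\rangle/\tau-1$,
$$\langle e^{-t\ell}\rangle\le e^{-t\tau}\exp\big(-\sigma(1-e^{-t\tau})\big)=E\,e^{-t\tau(1+\Pi)},$$
where $\Pi$ is Poisson with mean $\sigma$. Multiply by $t$ and integrate. Using $(1+\Pi)^{-2}\le2/((\Pi+1)(\Pi+2))$, we get
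$$\langle g^2\rangle\le\frac{E(1+\Pi)^{-2}}{\tau^2}\le\frac{\min(1,2/\sigma^2)}{\tau^2}\le\frac6{\tau^2(1+\sigma)^2}=\frac6{\langle\ell\rangle^2}.$$
Jensen's inequality gives (3.3).

Finally, $\theta_i(x_i)\le\tau\le\ell(x^i)$ implies $g(x^i)\le2g(x)$. Thus
$$g(x^i)-g(x)=\theta_i(x_i)g(x)g(x^i)\le2\theta_i(x_i)g(x)^2 .$$
Since $\sum_{i\in I}\theta_i(x_i)\le\ell(x)$, summing proves (3.4). ∎

To measure how far a margin is from being constant we use the seminorm
$$\Delta(\rho)=\sum_{a=1}^\kappa\Big|\rho(a)-\frac1a\sum_{c\le a}\rho(c)\Big|,\qquad\rho\in\mathbb R^\kappa .$$

**Proposition 3.3.** *Let $T$ be a thick box. For $i\in I$, let $\rho_i\in\mathbb R^{\kappa_i}$ be the $i$-th margin of $F\mathbf 1_T$. Then*
$$E\Big[\big\|F\mathbf 1_T-F(T)u_T\big\|_W+\sum_{i\in I}\Delta(\rho_i)\Big]\le31\,EF(T).$$

*Proof.* On $T$ write $F=g+h$, where $h=g\,(Y-1)$, and extend $g$ and $h$ by zero outside $T$. The expression in brackets is a seminorm of $F\mathbf 1_T$, so we can treat $g$ and $h$ separately.

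*The term $g$.* On $T$ we have $g=\int_0^\infty e^{-t\ell}dt$. The function $e^{-t\ell}$ is a product pmf on $T$ multiplied by $Z(t)=\sum_{x\in T}e^{-t\ell(x)}$. Put $z_i(t)=\langle e^{-t\theta_i(x_i)}\rangle$. The $i$-th factor has density at most $1/z_i(t)$ with respect to the uniform pmf, so their total variation distance is at most $1/z_i(t)-1$. Since $Z(t)/z_i(t)=\sum_{x\in T}e^{-t\ell(x^i)}$, (3.4) gives
$$\|g-g(T)u_T\|_W\le\sum_{i\in I}\int_0^\infty Z(t)\Big(\frac1{z_i(t)}-1\Big)dt=\sum_{i\in I}\sum_{x\in T}\big(g(x^i)-g(x)\big)\le2g(T).$$
The $i$-th margin $\rho_i^g$ of $g$ is nonincreasing. Hence
$$\Delta(\rho_i^g)\le\sum_{a=1}^{\kappa_i}\big(\rho_i^g(1)-\rho_i^g(a)\big)=\sum_{x\in T}\big(g(x^i)-g(x)\big).$$
Using (3.4) again, the total contribution of $g$ is at most $4g(T)$.

*The term $h$.* Let $P_i$ be the operator that averages a function on $T$ over its $i$-th coordinate. The $P_i$ are commuting orthogonal projections. Put
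$$L=\sum_{i\in I}(1-P_i),\qquad R=(1+L)^{-1}=\int_0^1\prod_{i\in I}\big(t+(1-t)P_i\big)\,dt .$$
The integral formula holds because the integrand equals $t^j$ on the eigenspace where $L=j$. It shows that the symmetric matrix $R$ has nonnegative entries, row sums equal to one, and
$$R_{xx}\le\int_0^1\Big(\frac{1+t}2\Big)^Ddt\le\frac2{D+1}.$$
Let $Q=|T|\big(\frac D2\langle h\,Rh\rangle\big)^{1/2}$. By Proposition 3.1(2),
$$E\langle h\,Rh\rangle\le\frac2{D+1}\langle g^2\rangle+2(\max_Tg)^2\langle\delta\rangle .$$
Together with (3.2), (3.3) and $D\ge12$, this gives
$$EQ^2\le\big(6+D(D+1)^32^{-D}\big)g(T)^2\le12.5\,g(T)^2 .$$
In particular $EQ\le3.6\,g(T)$.

Let $\phi$ change by at most $1$ when one coordinate changes, and subtract a constant so that $\langle\phi\rangle=0$. Its variance along each coordinate line is at most $1/4$, so $\langle\phi L\phi\rangle\le D/4$. The eigenvalues of $L$ on functions of mean zero are at least $1$, so also $\langle\phi^2\rangle\le D/4$. By the Cauchy–Schwarz inequality,
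$$\langle\phi h\rangle^2\le\langle\phi(1+L)\phi\rangle\langle h\,Rh\rangle\le\tfrac D2\langle h\,Rh\rangle .$$
Thus $\|h-h(T)u_T\|_W\le Q$.

Let $h_i$ be the orthogonal projection of $h$ on the functions of $x_i$ with mean zero. These spaces are mutually orthogonal and $R=1/2$ on them, so $\sum_i\langle h_i^2\rangle\le2\langle h\,Rh\rangle$. The $i$-th margin $\rho_i^h$ of $h$ equals $(|T|/\kappa_i)h_i$ plus a constant, and $\Delta$ vanishes on constants. By Hardy's inequality, the map $\rho\mapsto(\frac1a\sum_{c\le a}\rho(c))_a$ has Euclidean operator norm at most $2$. Hence $\Delta(\rho)\le3\sqrt\kappa\,\|\rho\|_2$, and
$$\sum_{i\in I}\Delta(\rho_i^h)\le3|T|\sum_{i\in I}\langle h_i^2\rangle^{1/2}\le3|T|\sqrt{2D\langle h\,Rh\rangle}=6Q .$$

The expectation in the statement is therefore at most $4g(T)+7EQ\le29.2\,g(T)$. By (3.2), this is at most $31\,EF(T)$. ∎

We now partition $\mathcal X$. List the pairs $(i,a)$ with $2\le a\le n_i$ as $(i_1,a_1),\dots,(i_{r-1},a_{r-1})$. Choose the order so that $\theta_{i_j}(a_j)$ is nondecreasing in $j$ and the states of each variable appear in increasing order. Start from $B_0=\{(1,\dots,1)\}$ and, at step $j$, add the state $a_j$ to side $i_j$. This gives nested boxes
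$$B_j=\prod_i\{1,\dots,\kappa_i(j)\},\qquad B_0\subset B_1\subset\dots\subset B_{r-1}=\mathcal X .$$
The *shells* $T_0=B_0$ and $T_j=B_j\setminus B_{j-1}=\{x\in B_j:x_{i_j}=a_j\}$ partition $\mathcal X$. By the choice of the order,
$$\theta_i(\kappa_i(j))\le\theta_{i_j}(a_j)\le\min_{T_j}\ell\qquad\text{for all }i\text{ and all }j\ge1.\tag{3.5}$$

**Theorem 3.1.** *Let $\mu_1,\dots,\mu_d$ be any pmfs with finite supports. Let $F$ be uniform on $\mathcal F(\mu)$ and let $\pi$ be the layered pmf. Then*
$$E\,W(F,\pi)\le45,\qquad P\big(W(F,\pi)>225\,t\big)\le2^{-t}\quad\text{for all }t\ge1 .$$

*Proof.* We may assume $d>12$. Let $J$ consist of the first twelve distinct variables in the list $i_1,i_2,\dots$. Define $W'$ like $W$, counting only the coordinates outside $J$. Then $W'$ satisfies the triangle inequality, and $W'\le W\le W'+12$.

Call $j$ *late* if $\kappa_i(j)\ge2$ for some $i\notin J$. In this case $B_j$ has at least thirteen sides of length at least two. By (3.5), $T_j$ is then a thick box, with free variables $I_j=\{i\ne i_j:\kappa_i(j)\ge2\}$. If $j$ is not late, all points of $B_j$ agree outside $J$.

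We compare both $F$ and $\pi$ with the random pmf
$$G=\sum_jF(T_j)\,u_{B_j}.$$
Resampling coordinate $i_j$ turns $u_{T_j}$ into $u_{B_j}$. Therefore
$$W'(F,G)\le1+\sum_{j\text{ late}}\big\|F\mathbf 1_{T_j}-F(T_j)u_{T_j}\big\|_W.\tag{3.6}$$

To couple $G$ and $\pi$, fix $F$ and use the variable $U$ of Definition 2.1. Let $j(U)$ be nondecreasing in $U$ and equal to $j$ with probability $F(T_j)$. Put $K_i'=\kappa_i(j(U))$. Given $U$, couple the uniform laws on $\{1,\dots,K_i\}$ and $\{1,\dots,K_i'\}$ optimally, independently for different $i$. This gives $X\sim\pi$ and $X'\sim G$, with
$$P(X_i\ne X_i'\mid U)=\frac{|K_i-K_i'|}{\max(K_i,K_i')}\le\sum_a\frac1a\,\big|\mathbf 1\{K_i\ge a\}-\mathbf 1\{K_i'\ge a\}\big| .$$
Both $K_i$ and $K_i'$ are nondecreasing in $U$, so the two events in each term are nested. Hence
$$P(X_i\ne X_i')\le\sum_a\frac1a\,\big|P(K_i\ge a)-P(K_i'\ge a)\big| .$$

Let $\rho_{ji}\in\mathbb R^{\kappa_i(j)}$ be the $i$-th margin of $F\mathbf 1_{T_j}$. Extended by zero, these vectors add up over $j$ to $\mu_i$, because $F\in\mathcal F(\mu)$. By (2.1),
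$$P(K_i\ge a)-P(K_i'\ge a)=\sum_{j:\,\kappa_i(j)\ge a}\Big(a\rho_{ji}(a)-\sum_{c\le a}\rho_{ji}(c)\Big).$$
It follows that $P(X_i\ne X_i')\le\sum_j\Delta(\rho_{ji})$.

If $\kappa_i(j)=1$, then $\Delta(\rho_{ji})=0$. If $i=i_j$, then $\rho_{ji}$ is concentrated on its last entry and $\Delta(\rho_{ji})\le F(T_j)$. Summing over $i\notin J$, we obtain
$$W'(G,\pi)\le1+\sum_{j\text{ late}}\ \sum_{i\in I_j}\Delta(\rho_{ji}).\tag{3.7}$$
By (3.6), (3.7) and Proposition 3.3,
$$E\,W(F,\pi)\le12+2+31\sum_jEF(T_j)=45 .$$

For the tail we use the lemma of Borell (1974). It states that if a log-concave probability measure gives mass $q$ to a symmetric convex set $C$, then it gives mass at most $q\,((1-q)/q)^{(t+1)/2}$ to the complement of $tC$, for $t\ge1$. Apply it to the law of $F-\pi$ and to $C=\{\|\cdot\|_W\le225\}$. Markov's inequality gives $q\ge4/5$, and the bound follows. ∎

**Corollary 3.1.** *The average of $E\,d_{TV}(F_I,\pi_I)$ over all sets $I$ of $k$ variables is at most $45k/d$. If the margins are all equal, the bound holds for every such $I$.*

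*Proof.* In an optimal coupling of $F$ and $\pi$ we have $d_{TV}(F_I,\pi_I)\le\sum_{i\in I}P(X_i\ne X_i')$. Average over $I$ and take expectations. With equal margins, $E\,d_{TV}(F_I,\pi_I)$ does not depend on $I$. ∎

**Remark 1.** A constant error is best possible, whichever fixed pmf replaces $\pi$. In $\mathcal F_d(1/2)$, symmetry gives $\ell\equiv m$ and $\delta_x=r/N$. By Proposition 3.1(1), $Y_x$ is stochastically smaller than a standard exponential variable $\mathcal E$. So the two can be coupled with $E|Y_x-\mathcal E|=r/N$. Since $E|\mathcal E-c|\ge\log2$ for all $c$, every fixed pmf $f$ satisfies
$$E\,W(F,f)\ge E\,d_{TV}(F,f)\ge\frac N{2m}\Big(\log2-\frac rN\Big).$$
The right side tends to $\frac12\log2$ as $d\to\infty$.

## 4 An algorithm to simulate from the class

Definition 2.1 already simulates a typical pmf up to a bounded expected number of coordinates. We now obtain accuracy in total variation. By Remark 1, a fixed pmf cannot in general achieve this for all the variables. We show that it is enough to omit a few.

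The *analytic centre* $f^\circ$ is the maximizer of $\sum_x\log f(x)$ on $\mathcal F(\mu)$. By the Lagrange conditions, it is the unique positive pmf of the class whose reciprocal is additive. Thus, for suitable functions $\beta_i$,
$$f^\circ(x)=\frac1{\sum_i\beta_i(x_i)}=\int_0^\infty\prod_ie^{-t\beta_i(x_i)}\,dt .$$
This is a one-factor model. With $\zeta_i(t)=\sum_ae^{-t\beta_i(a)}$, it is simulated as follows.

1. Find $\beta$, with $\sum_i\min_a\beta_i(a)>0$, such that
$$\int_0^\infty e^{-t\beta_i(a)}\prod_{i'\ne i}\zeta_{i'}(t)\,dt=\mu_i(a)\qquad\text{for all }i,a .$$
2. Draw $t$ from the density $\prod_i\zeta_i(t)$ on $(0,\infty)$.
3. Draw the $X_i$ independently, with $P(X_i=a)=e^{-t\beta_i(a)}/\zeta_i(t)$.

The equations in step 1 are the optimality conditions of a convex problem in $r$ unknowns, and they involve only one-dimensional integrals. For Bernoulli margins, $r=d+1$.

**Theorem 4.1.** *Let the margins have finite supports, and let $13\le k<d$. There is a set $J$ of $k$ variables, depending only on the margins and on $k$, such that*
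$$E\,d_{TV}(F_{J^c},f^\circ_{J^c})\le4\sqrt{rk}\;2^{-k/2}.$$
*For Bernoulli margins with $1/2\ge p_1\ge\dots\ge p_d$, one can take $J=\{1,\dots,k\}$.*

*Proof.* Let $J$ consist of the first $k$ distinct variables in the list $i_1,i_2,\dots$. In the Bernoulli case, Proposition 3.1(4) allows the list $1,\dots,d$.

Let $\mathcal X'$ be the set of points with $x_i\ne1$ for some $i\notin J$. Partition $\mathcal X'$ according to the shell and to the coordinates outside $J$. If a part $T$ lies in $T_j$, then $\kappa_i(j)\ge2$ for all $i\in J$. By (3.5), $T$ is a thick box with free variables $J\setminus\{i_j\}$, so that $D\ge k-1$.

Let $\bar f=EF$. The complement of $\mathcal X'$ projects to a single point on $J^c$. Hence
$$d_{TV}(F_{J^c},f^\circ_{J^c})\le\sum_T|F(T)-\bar f(T)|+\sum_{x\in\mathcal X'}|\bar f(x)-f^\circ(x)|.\tag{4.1}$$

By Propositions 3.1(2) and 3.2,
$$\operatorname{Var}F(T)\le E\big(F(T)-g(T)\big)^2\le\sum_{x\in T}g(x)^2+2g(T)\sum_{x\in T}\delta_xg(x)\le\big(6+2(D+1)^2\big)2^{-D}g(T)^2 .$$
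Since $D\ge k-1\ge12$, this is at most $4.6\,k^22^{-k}\bar f(T)^2$. So the first sum in (4.1) has expectation at most $2.2\,k\,2^{-k/2}$.

For the second sum, note that an additive function has the same expectation under all pmfs of the class. Thus
$$\sum_x\frac{\bar f(x)}{f^\circ(x)}=N,\qquad \sum_x\ell(x)\bar f(x)=\sum_x\ell(x)f^\circ(x)=m .$$
Using $\ell\bar f\le1$, we get
$$\sum_x\ell(x)\frac{(\bar f(x)-f^\circ(x))^2}{f^\circ(x)}=\sum_x\ell(x)\bar f(x)\frac{\bar f(x)}{f^\circ(x)}-m\le N-m=r .$$
On each part $T$, (3.2) gives $1/\ell\le1.05(D+1)2^{-D}\le2.1\,k\,2^{-k}$. By the Cauchy–Schwarz inequality, the second sum in (4.1) is at most
$$\Big(r\sum_{x\in\mathcal X'}\frac{f^\circ(x)}{\ell(x)}\Big)^{1/2}\le1.5\sqrt{rk}\;2^{-k/2}.$$
Since $k\le r$, the theorem follows. ∎

Suppose that we choose a pmf uniformly from the class and draw $n$ independent observations from it. On the variables outside $J$, the algorithm reproduces the law of this sample up to $4n\sqrt{rk}\,2^{-k/2}$ in total variation.

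**Example 3.** Consider $216$ obligors with any default probabilities in $(0,1/2]$. The polytope has dimension $2^{216}-217$, while step 1 has $217$ unknowns. With $k=40$, the algorithm gives the joint law of the $176$ obligors with the smallest default probabilities, with expected total variation error below $4\cdot10^{-4}$.

## 5 Aggregate risk across the class

In this section the margins are Bernoulli, with means $p_i\le1/2$. We write $S=\sum_iX_i$ and $S_w=\sum_iw_iX_i$. We denote by $\bar\rho(f)$ the mean of the pairwise correlations under $f$.

**Corollary 5.1.** *We have*
$$E\sup_{w\in[-1,1]^d,\ l\in\mathbb R}\big|E_F(S_w-l)^+-E_\pi(S_w-l)^+\big|\le45 .$$
*If all the means equal $p$, then*
$$E\Big|\bar\rho(F)-\frac{1-2p}{2(1-p)}\Big|\le\frac{90}{d\,p(1-p)} .$$

*Proof.* When one coordinate changes, $(S_w-l)^+$ changes by at most $1$ and $S(S-1)$ changes by at most $2(d-1)$. With equal means,
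$$p(1-p)\,\bar\rho(f)=\frac{E_f[S(S-1)]}{d(d-1)}-p^2,$$
and $E_\pi X_iX_j=p/2$ for $i\ne j$. Both claims now follow from Theorem 3.1. ∎

**Example 4.** Fix $p\le1/2$ and $t\in[0,1]$. As $d\to\infty$, the premium per obligor $\frac1dE_f(S-td)^+$ and the mean correlation have the following limits. The limits in the middle row are in probability.

| pmf in $\mathcal F_d(p)$ | premium per obligor | mean correlation |
|---|---|---|
| minimal convex sum | $(p-t)^+$ | $0$ |
| uniformly random | $p(1-2t)^+$ | $(1-2p)/(2-2p)$ |
| upper Fréchet bound | $p(1-t)$ | $1$ |

The typical correlation is $1/6$ for $p=2/5$, and about $0.495$ for $p=0.01$.

**Proposition 5.1.** *Let $f^\perp$ be the independent pmf of the class and let $\Gamma=\sum_ip_i(1-2p_i)$. Then*
$$\Gamma-\tfrac12\sqrt d-45\le E\,W(F,f^\perp)\le2\Gamma+45 .$$
*In particular, $E\,W(F,f^\perp)=o(d)$ if and only if $\Gamma=o(d)$.*

*Proof.* We use the representation of Example 1. Coupling the coordinates separately given $U$ yields
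$$W(\pi,f^\perp)\le\sum_iE\big|\tfrac12\mathbf 1\{U\le2p_i\}-p_i\big|=2\Gamma .$$
For the lower bound, take $\phi=|S-\sum_ip_i|$. Its expectation under $f^\perp$ is at most $\frac12\sqrt d$. Under $\pi$ it is at least
$$E\Big[\Big(S-\sum_ip_i\Big)\operatorname{sgn}\big(\tfrac12-U\big)\Big]=\frac12\sum_i\min(2p_i,1-2p_i)\ge\Gamma .$$
Theorem 3.1 and the triangle inequality complete the proof. ∎

### 5.1 The volume of negative dependence

The safest dependence structures of Fontana and Semeraro (2022) minimize the mean correlation. We show that even the much larger set of pmfs with nonpositive mean correlation is a doubly exponentially small part of the class.

**Proposition 5.2.** *Fix $0<p<1/2$. Let $F$ be uniform on $\mathcal F_d(p)$, so that $m=2^d-d-1$. There is a constant $c_p$ such that, for all sufficiently large $d$,*
$$\Big(\frac1{2d}\Big)^m\le P\big(\bar\rho(F)\le0\big)\le\Big(\frac{c_p}d\Big)^m .$$

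*Proof.* Let $q=1-p$. The condition $\bar\rho(f)\le0$ is equivalent to $\operatorname{Var}_fS\le dpq$. On the class, $\operatorname{Var}_fS$ is affine in $f$ and at most $d^2pq$.

Let $f^*\in\mathcal F_d(p)$ be the exchangeable pmf whose sum is supported on $\{\lfloor pd\rfloor,\lceil pd\rceil\}$. Then $\operatorname{Var}_{f^*}S\le1/4$. If $dpq\ge1/2$, every pmf in $(1-\frac1{2d})f^*+\frac1{2d}\mathcal F_d(p)$ has nonpositive mean correlation. This proves the lower bound.

For the upper bound, Proposition 3.1 gives $\ell=\theta_0+\theta S$, with $\theta_0,\theta\ge0$ and $\theta_0+\theta pd=m$. Hence $\ell\le m/p$. Fix $\gamma\in(p,1/2)$ and put
$$B=\Big\{x:\sum_ix_i\le\gamma d\Big\},\qquad n=|B|,\qquad\varepsilon=\frac1{(\gamma-p)^2d}.$$
By Hoeffding's inequality, $n\le2^de^{-2(1/2-\gamma)^2d}$.

If $\bar\rho(F)\le0$, Chebyshev's inequality gives $F(B^c)\le p\varepsilon$. Consequently $\sum_{x\in B}Y_x\ge(1-\varepsilon)m$. Round each $Y_x$, $x\in B$, down to a multiple $y_x$ of $\varepsilon m/n$. Then $\sum_{x\in B}y_x\ge(1-2\varepsilon)m$.

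Since $Y_x\le m$, at most $(1+n/\varepsilon)^n=e^{o(m)}$ vectors $y$ can arise. For each of them, Proposition 3.1(1) gives
$$P(Y_x\ge y_x\text{ for all }x\in B)\le(2\varepsilon)^m .$$
A union bound yields $P(\bar\rho(F)\le0)\le(3\varepsilon)^m$ for large $d$. ∎

## 6 Conclusion

In every Fréchet class with finitely supported margins, a uniformly random pmf agrees with the layered pmf up to a bounded expected number of coordinates. The typical behaviour of the class can therefore be computed and simulated without knowing its extremal points.

This is a statement about volume and not about observed portfolios. It does, however, matter for the assessment of model risk. Weighting all the models with given margins equally is not a neutral assumption on dependence. For a large homogeneous credit portfolio with $p<1/2$, it amounts to assuming that, with probability close to $2p$, about half of the obligors default together.

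Three questions remain open. The first is the best constant in Theorem 3.1, which we have not tried to optimize. The second concerns classes with prescribed bivariate margins, where the boxes used here are no longer available. The third concerns uniformly random multi-way tables of counts, where the answer should depend on the sample size as well as on the margins.
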